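\documentclass[3p,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\Hel}{\mathcal{D}_{\rm H}}
\newcommand{\Aff}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\begin{frontmatter}
\title{\bf Direct proofs of certified gradient-based dimension reduction using Hellinger affinities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We present short, self-contained proofs of the dimension reduction theorem of Cui, Dolgov and Zahm. The theorem identifies the best reduced approximation of a joint density of data and parameters in the Hellinger distance, and bounds its error using two sensitivity matrices. For a general reference density, we prove it by one application of the Cauchy--Schwarz inequality and one application of the assumed Poincar\'e inequality. The projection and Pythagorean identities of earlier proofs are not needed. For Gaussian models, we compare forward operators directly. This proof invokes neither the general case nor the Gaussian Poincar\'e inequality, and it lowers the original constant $1/4$ to $1/8$ for the data and $1/6$ for the parameters. The same use of affinities shortens and sharpens the accompanying guarantee for posterior expectations.
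\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

A Bayesian model with data $Y\in\R^m$ and parameter $\Theta\in\R^n$ is specified by a joint density $\pi(y,\theta)$. When many data sets have to be analysed, it pays to approximate $\pi$ once and to condition the approximation on each new observation. Cui, Dolgov and Zahm \cite{CDZ} do this with tensor-train transport maps. To reach high dimensions, they keep only a few coordinates of $(Y,\Theta)$ and let the others follow a product-form reference density.

The main theoretical result behind this truncation consists of Propositions 1 and 2 of \cite{CDZ}. The first concerns {\bf reordering}. It gives the optimal reduced density in the Hellinger distance, and bounds its error by the discarded diagonal entries of two sensitivity matrices. The second concerns {\bf reparametrization} of Gaussian models, where the diagonal entries become eigenvalues.

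We prove both propositions in full by working with the {\bf affinity} $\Aff(\pi,p)=\int\sqrt{\pi p}$, which determines the Hellinger distance through
\begin{equation}\label{eq:aff}
 \Hel(\pi,p)^2:=\frac12\int\big(\sqrt\pi-\sqrt p\,\big)^2=1-\Aff(\pi,p).
\end{equation}
For reordering, the affinity is linear in the square root of the unknown reduced density, so the Cauchy--Schwarz inequality gives the minimizer and the minimum at once. For reparametrization, the affinity of two Gaussian likelihoods is explicit. This leaves enough room in the constant to finish with the fundamental theorem of calculus.

The closest earlier works are the following. Cui and Tong \cite[Proposition 2.3 and Theorem 2.4]{CT} bound the Hellinger error by applying the Poincar\'e inequality to the square root of the likelihood. We take that step from them and from \cite{CDZ}. Li, Marzouk and Zahm \cite[Theorems 2.1 and 3.5]{LMZ} treat $\alpha$-divergences, prove optimality by a Pythagorean-like identity, and obtain the sharper Hellinger bound that our proof also yields. A version on function spaces appears in \cite{BHH}. The optimization over one factor of a product density is the case of order $1/2$ of a problem solved by Sibson \cite{Sibson}. In the Gaussian case we use the ridge approximation of the forward operator from \cite{ZCPM,CABZ} and the rotation argument of Maurey and Pisier \cite{Pisier}. The tools are thus classical, and our contribution is a shorter route through them. Section \ref{sec:compare} specifies which steps are removed and which one is shared.

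Section \ref{sec:background} fixes the notation. Section \ref{sec:main} states and proves the two propositions. Section \ref{sec:online} turns to posterior expectations, with the proof in the Appendix. Section \ref{sec:example} tests the constants on an example.

\section{From sensitivity matrices to reduced densities}\label{sec:background}

Let $\rho(y,\theta)=\prod_{i=1}^m\rho_{Y_i}(y_i)\prod_{j=1}^n\rho_{\Theta_j}(\theta_j)$ be any product-form density such that $\pi$ vanishes wherever $\rho$ does. The sensitivity matrices are
\begin{equation}\label{eq:H}
 H_Y=\int\Big(\nabla_y\log\frac\pi\rho\Big)\Big(\nabla_y\log\frac\pi\rho\Big)^{\!\top}\d\pi,
 \qquad
 H_\Theta=\int\Big(\nabla_\theta\log\frac\pi\rho\Big)\Big(\nabla_\theta\log\frac\pi\rho\Big)^{\!\top}\d\pi .
\end{equation}
Given ranks $0\le s\le m$ and $0\le t\le n$, we collect the retained coordinates in $u=(y_1,\dots,y_s,\theta_1,\dots,\theta_t)$ and the discarded ones in $v$. Then $\rho(u,v)=\rho_U(u)\rho_V(v)$, and we write $\pi_U(u)=\int\pi(u,v)\,\d v$. A {\bf reduced density} is one of the form
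\begin{equation}\label{eq:reduced}
 \widetilde\pi(u,v)=q(u)\,\rho_V(v),
\end{equation}
where $q$ is a probability density. Integration over an empty block of coordinates means evaluation. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2$ with Lebesgue measure.

The density $\rho$ satisfies the Poincar\'e inequality with constant $\kappa$ if
\begin{equation}\label{eq:poincare}
 \Var_\rho(h)\le\kappa\,\E_\rho|\nabla h|^2
\end{equation}
for all sufficiently smooth $h$. For functions of $v$ alone, this is the same inequality for $\rho_V$. As in \cite{CDZ}, whenever gradients appear, the functions $v\mapsto\sqrt{\pi/\rho}\,(u,v)$ are assumed smooth enough to be used in \eqref{eq:poincare}. Zeros of $\pi$ are allowed, since the gradient of such a function vanishes almost everywhere on its zero set.

\section{Certified reordering and reparametrization}\label{sec:main}

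\subsection{Reordering}

The first result contains \cite[Proposition 1]{CDZ}.

\begin{proposition}\label{prop:order}
For any $s\le m$ and $t\le n$, let
\begin{equation}\label{eq:f}
 f(u)=\int\sqrt{\pi(u,v)\,\rho_V(v)}\,\d v .
\end{equation}
The density $q^*=f^2/\|f\|^2$ minimizes $q\mapsto\Hel(\pi,q\rho_V)$, and is the only minimizer up to null sets. If $\rho$ satisfies \eqref{eq:poincare}, then $D=\Hel(\pi,q^*\rho_V)$ obeys
\begin{equation}\label{eq:bound1}
 D^2\le D^2(2-D^2)\le\frac\kappa4\bigg(\sum_{i=s+1}^m(H_Y)_{ii}+\sum_{j=t+1}^n(H_\Theta)_{jj}\bigg).
\end{equation}
\end{proposition}

Since $f^2=\big(\int\sqrt{\pi/\rho}\;\rho_V\,\d v\big)^2\rho_U$, the density $q^*$ is the one displayed in \cite{CDZ}. The bound stated there compares the two ends of \eqref{eq:bound1}. The middle term is the refinement of \cite{LMZ}.

\subsection{Reparametrization}

Let $G:\R^n\to\R^m$ be a continuously differentiable forward operator, and consider
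\begin{equation}\label{eq:gauss}
 \pi(y,\theta)\propto\exp\Big(-\frac12|y-G(\theta)|^2-\frac12|\theta-\theta_0|^2\Big),
 \qquad
 \rho=\mathcal N(G(\theta_0),I_m)\otimes\mathcal N(\theta_0,I_n).
\end{equation}
This reference keeps its product form under orthogonal changes of $y$ and of $\theta$. As in \cite{CDZ}, it is transformed together with the variables. The second result contains \cite[Proposition 2]{CDZ}, in which both constants are $1/4$.

\begin{proposition}\label{prop:rotate}
For the model \eqref{eq:gauss}, with $\Theta\sim\mathcal N(\theta_0,I_n)$,
\begin{equation}\label{eq:Hgauss}
 H_Y=\E\big[(G(\Theta)-G(\theta_0))(G(\Theta)-G(\theta_0))^\top\big],
 \qquad
 H_\Theta=\E\big[\nabla G(\Theta)^\top\nabla G(\Theta)\big].
\end{equation}
Suppose these matrices are finite. Let $A$ and $B$ be orthogonal matrices of eigenvectors of $H_Y$ and $H_\Theta$, ordered by decreasing eigenvalues $\lambda_i(\cdot)$. For any $s\le m$ and $t\le n$, there is a density $\widetilde\pi$ that has the form \eqref{eq:reduced} in the coordinates $(A^\top y,B^\top\theta)$ and satisfies
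\begin{equation}\label{eq:bound2}
 \Hel(\pi,\widetilde\pi)^2\le\frac18\sum_{i=s+1}^m\lambda_i(H_Y)+\frac16\sum_{j=t+1}^n\lambda_j(H_\Theta).
\end{equation}
\end{proposition}

The density $\widetilde\pi$ that we construct has the same prior and the same noise as $\pi$. Only the forward operator changes.

\subsection{Proofs of Propositions \ref{prop:order} and \ref{prop:rotate}}\label{sec:proofs}

The two proofs are independent of each other.

\begin{proof}[Proof of Proposition \ref{prop:order}]
Under $\rho_V$, the non-negative function $h_u=\sqrt{\pi(u,\cdot)/\rho_V}$ has mean $f(u)$ and second moment $\pi_U(u)$. Hence $0<\|f\|\le1$. For every density $q$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
 \Hel(\pi,q\rho_V)^2=1-\int f\sqrt q\,\d u\ \ge\ 1-\|f\|,
\end{equation}
with equality exactly when $q=q^*$ almost everywhere. This proves optimality and $\|f\|=1-D^2$.

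Since $\nabla_v h_u=\frac12h_u\nabla_v\log(\pi/\rho)$, the Poincar\'e inequality for $h_u$ reads
\begin{equation}\label{eq:fibre}
 \pi_U(u)-f(u)^2\le\frac\kappa4\int\Big|\nabla_v\log\frac\pi\rho\Big|^2\pi(u,v)\,\d v .
\end{equation}
Integrate over $u$. The right side becomes that of \eqref{eq:bound1}, and the left side becomes $1-\|f\|^2=D^2(2-D^2)\ge D^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rotate}]
The gradients of $\log(\pi/\rho)$ in $y$ and $\theta$ are $G(\theta)-G(\theta_0)$ and $\nabla G(\theta)^\top(y-G(\theta))$. Under $\pi$, the noise $Y-G(\Theta)$ is standard normal and independent of $\Theta$, which gives \eqref{eq:Hgauss}. Passing to the isometric coordinates $A^\top(y-G(\theta_0))$ and $B^\top(\theta-\theta_0)$, we may assume that $\theta_0=0$, $G(0)=0$, and that $H_Y$ and $H_\Theta$ are diagonal with decreasing entries.

Write $\Theta=(X,Z)$, where $X$ holds the first $t$ coordinates. Put $\widetilde G_i(x)=\E\,G_i(x,Z)$ for $i\le s$ and $\widetilde G_i=0$ for $i>s$. Let $\widetilde\pi$ be the joint density in \eqref{eq:gauss} with $\widetilde G$ in place of $G$. Under $\widetilde\pi$ the discarded coordinates form a standard normal vector independent of the retained ones, so $\widetilde\pi$ has the form \eqref{eq:reduced}. Completing the square shows that $\mathcal N(a,I_m)$ and $\mathcal N(b,I_m)$ have affinity $e^{-|a-b|^2/8}$. Therefore
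\begin{equation}\label{eq:forward}
 \Hel(\pi,\widetilde\pi)^2=1-\E\,e^{-|G(\Theta)-\widetilde G(X)|^2/8}
 \le\frac18\sum_{i=1}^m\E\big(G_i(\Theta)-\widetilde G_i(X)\big)^2 .
\end{equation}

For $i>s$ the summand is $(H_Y)_{ii}=\lambda_i(H_Y)$. For $i\le s$, let $Z'$ be a copy of $Z$ independent of $\Theta$. Join $Z$ to $Z'$ by the arc $Z_\alpha=Z\cos\alpha+Z'\sin\alpha$, where $0\le\alpha\le\ell:=\arccos0<1.6$. For each $\alpha$, the vectors $X$, $Z_\alpha$ and $\dot Z_\alpha=\d Z_\alpha/\d\alpha$ are independent and standard normal. The fundamental theorem of calculus and the Cauchy--Schwarz inequality give
\begin{align}
 2\,\E\big(G_i(\Theta)-\widetilde G_i(X)\big)^2
 &=\E\big(G_i(X,Z')-G_i(X,Z)\big)^2\nonumber\\
 &\le\ell\int_0^\ell\E\big(\nabla_zG_i(X,Z_\alpha)\cdot\dot Z_\alpha\big)^2\,\d\alpha
 =\ell^2\,\E|\nabla_zG_i(\Theta)|^2 .\label{eq:arc}
\end{align}
Finally, $\sum_{i\le s}\E|\nabla_zG_i(\Theta)|^2\le\sum_{j>t}(H_\Theta)_{jj}=\sum_{j>t}\lambda_j(H_\Theta)$ and $\ell^2/16<1/6$. Thus \eqref{eq:forward} yields \eqref{eq:bound2}.
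\end{proof}

\subsection{Comparison with earlier proofs}\label{sec:compare}

In \cite[Lemma 1]{CDZ} and \cite[Theorem 2.1]{LMZ}, optimality follows from a weighted Pythagorean identity among the target, the candidate minimizer and an arbitrary competitor. The proof in \cite{CDZ} derives this identity from an $L^2$ projection identity. Its Lemma 2 then uses the projection identity again, first to evaluate the minimal error and then to compare it with an unnormalized $L^2$ error. The single line \eqref{eq:cs} replaces the Pythagorean identity and the separate evaluation of the error, and no projection or unnormalized error enters.

The step \eqref{eq:fibre} is shared with \cite{CT,CDZ}, and with \cite{LMZ} at $\alpha=1/2$. We claim no simplification of it, since it is the hypothesis written out for one function. Indeed, for $s=t=0$ and $\pi=h^2\rho$ with $h\ge0$, the second inequality in \eqref{eq:bound1} is exactly \eqref{eq:poincare}.

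In the Gaussian case, \cite{CDZ} uses the whole of the general case together with the sharp Gaussian Poincar\'e inequality. The forward-operator analysis of \cite{CABZ} also invokes a Poincar\'e inequality, and measures the posterior error in the Kullback--Leibler divergence. Bounding $\Hel(\pi,\widetilde\pi)^2$ by half the Kullback--Leibler divergence would put $1/4$ in place of $1/8$ in \eqref{eq:forward}, and the sharp Poincar\'e constant would again be needed. The exact affinity saves this factor of two. That is why the crude variance estimate \eqref{eq:arc} suffices.

\section{Posterior expectations}\label{sec:online}

In the online phase of \cite{CDZ}, an approximation $p$ of the joint density is conditioned on the observed data. The argument of \eqref{eq:cs} controls this step as well. Where $p_Y(y)=0$, we let $p_{\Theta|Y=y}$ be any fixed density.

\begin{proposition}\label{prop:online}
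Let $\Hel(\pi,p)\le\varepsilon$ and $2\varepsilon^2<\delta\le1$. With probability greater than $1-\delta$ over $Y\sim\pi_Y$, every function $h$ with finite variance under both conditional densities satisfies
\begin{equation}\label{eq:online}
 \big|\E_{\pi_{\Theta|Y}}(h)-\E_{p_{\Theta|Y}}(h)\big|
 \le\frac{\sqrt2\,\varepsilon}{\sqrt{\delta-2\varepsilon^2}}
 \Big(\sqrt{\Var_{\pi_{\Theta|Y}}(h)}+\sqrt{\Var_{p_{\Theta|Y}}(h)}\Big).
\end{equation}
\end{proposition}

See \ref{app:online} for the proof. Inequality (4) of \cite{CDZ} assumes $\delta>2\sqrt2\,\varepsilon$ and has the factor $2\sqrt2\,\varepsilon/(\delta-2\sqrt2\,\varepsilon)$. For such $\delta\le1$ we have $\delta-2\varepsilon^2\ge\delta-2\sqrt2\,\varepsilon\ge(\delta-2\sqrt2\,\varepsilon)^2$, so the factor in \eqref{eq:online} is at most half as large.

\section{Analytical example}\label{sec:example}

{\bfseries Setup.} Take $m=n=1$, $\theta_0=0$ and $G(\theta)=a\theta$ in \eqref{eq:gauss}, so that $H_Y=H_\Theta=a^2$. Let $\Theta,\Theta'$ be independent standard normal variables. Discarding the data, $(s,t)=(0,1)$, gives $\|f\|^2=\E\,e^{-a^2\Theta^2/4}$. Discarding the parameter, $(s,t)=(1,0)$, gives $\|f\|^2=\E\,e^{-a^2(\Theta-\Theta')^2/8}$. Both equal $(1+a^2/2)^{-1/2}$.

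{\bfseries Accuracy of the constants.} By \eqref{eq:cs}, the least possible squared error in either case is
\[
 1-(1+a^2/2)^{-1/4}=\frac{a^2}{8}+\mathcal O(a^4)\qquad(a\to0).
\]
Hence neither constant in \eqref{eq:bound2} can be smaller than $1/8$.

\begin{remark}[Optimal constants]
The value $1/8$ is reached for both sums if one is willing to cite the Gaussian Poincar\'e inequality, which states that \eqref{eq:poincare} holds with $\kappa=1$ for a standard normal density in any dimension \cite[Section 4.1]{BGL}. Using it in place of \eqref{eq:arc}, and applying Jensen's inequality to the equality in \eqref{eq:forward}, gives
\[
 \Hel(\pi,\widetilde\pi)^2\le1-\exp\bigg(-\frac18\sum_{i>s}\lambda_i(H_Y)-\frac18\sum_{j>t}\lambda_j(H_\Theta)\bigg).
\]
\end{remark}

\appendix

\section{Proof of Proposition \ref{prop:online} in Section \ref{sec:online}}\label{app:online}

Let $c(y)=\Aff(\pi_{\Theta|Y=y},p_{\Theta|Y=y})\in[0,1]$. By the Cauchy--Schwarz inequality,
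\[
 1-\varepsilon^2\le\Aff(\pi,p)=\int c\,\sqrt{\pi_Y}\sqrt{p_Y}\,\d y\le\big(\E\,c(Y)^2\big)^{1/2}.
\]
Thus $\E[1-c(Y)^2]\le2\varepsilon^2-\varepsilon^4$. Markov's inequality shows that $1-c(Y)^2\le2\varepsilon^2/\delta$ with probability greater than $1-\delta$. (If $\varepsilon=0$, this holds almost surely.)

Fix such a value $y$. What remains is an inequality of Fleming \cite{Fleming}, see also \cite{Nishiyama}, whose proof we include. Let $\phi$ and $\psi$ be the square roots of $\pi_{\Theta|Y=y}$ and $p_{\Theta|Y=y}$. Let $\mu,\mu'$ be the corresponding means of $h$, and $\sigma,\sigma'$ its standard deviations. In $L^2$ we have $(h-\mu)\phi\perp\phi$ and $(h-\mu')\psi\perp\psi$, so
\[
 (\mu-\mu')\,c=\big\langle(h-\mu')\psi,\ \phi-c\psi\big\rangle-\big\langle(h-\mu)\phi,\ \psi-c\phi\big\rangle .
\]
Both $\phi-c\psi$ and $\psi-c\phi$ have norm $\sqrt{1-c^2}$. Hence $|\mu-\mu'|\,c\le(\sigma+\sigma')\sqrt{1-c^2}$. Since $c>0$ and $(1-c^2)/c^2\le2\varepsilon^2/(\delta-2\varepsilon^2)$, we obtain \eqref{eq:online}. \hfill$\square$

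\end{document}
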